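# The Rank Pricing Problem on random instances: optimal revenue and the size of branch-and-cut trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Rank Pricing Problem a company prices $n$ products, and each of $m$ customers buys the first product on his list that he can afford. With complete lists and $m\le n$, a preprocessing rule of Calvete, Domínguez, Galé, Labbé and Marín collects every budget in full. We determine what happens beyond this point when the lists are uniformly random of length $n^{1-o(1)}$, the budgets are independent with a continuous positive density on a compact interval, and $m-n$ lies between two fixed positive powers of $n$. We find the exact asymptotics of the amount left uncollected by optimal prices, which is $(m-n)^2/\big(m\ln\frac{nm}{m-n}\big)$ for budgets uniform on $[0,1]$, and we attain it in polynomial time. We then show that proving optimality takes $\exp(\min\{n,m-n\}^{1-o(1)})$ branch-and-cut nodes. This holds with arbitrary disjunctions and cuts in the binary variables, and arbitrary further cuts that involve boundedly many customers each. For complete lists the exponent is tight, because some optimal solution is always obtained by applying the preprocessing rule to $n$ of the customers.

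**Keywords:** Rank Pricing Problem, Probabilistic Analysis, Branch-and-Cut, Serial Dictatorship

## 1 Introduction

A company that could quote a personal price to each customer would collect all of their budgets. With public prices, a rich customer may be attracted by a product that was priced for a poor one. It is natural to ask how much of the total budget a line of products can recover, and how hard it is to establish that given prices are the best ones.

Rusmevichientong et al. [17] described each customer by a budget and an ordered list of products, and proved the resulting pricing problem strongly NP-hard. Aggarwal et al. [1] gave a logarithmic approximation, and nearly matching hardness is known for the related min-buying rule [4]. Calvete et al. [3] introduced integer formulations of the Rank Pricing Problem (RPP), together with clique inequalities, cuts on the revenue variables and a preprocessing rule. Domínguez et al. extended this approach to ties [9] and capacities [10].

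The preprocessing of [3] solves every instance with complete lists and at least as many products as customers. The experiments in that paper show a sharp increase in difficulty when lists are long and products are scarce. To our knowledge, neither the optimal value nor the size of the search tree has been determined for random instances in this regime. Random pricing instances have been used before to bound revenue up to constant factors, as in Briest et al. [2].

Lower bounds for branch-and-bound on random instances go back to Chvátal [5], who considered branching on variables. For general disjunctions, Dadush and Tiwari [6] and Dey et al. [8] proved exponential bounds on specially constructed polytopes, including randomly perturbed ones. Gläser and Pfetsch [11] obtained bounds $2^{n^{\Omega(1)}}$ for compact infeasible integer programs, among them random formulas of logarithmic width. In contrast, random binary programs with a fixed number of constraints have polynomial trees with good probability [7].

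In this paper, we analyse the RPP with $n$ products and $m=n+r$ customers. The lists are uniformly random of length $n^{1-o(1)}$, the budgets $b_k$ are independent with distribution $F$ and a continuous positive density $f$ on $[\underline b,\overline b]$, and $r$ lies between two fixed positive powers of $n$. This is the type of instance used in the first experiment of [3]. Our main result (Theorem 5.5) is that, with high probability, the optimal revenue satisfies

$$\sum_k b_k-\mathrm{OPT}=(1+o(1))\,\Phi,\qquad \Phi:=\frac{m}{\ln (nm/r)}\left(\int_{\underline b}^{F^{-1}(r/m)}\sqrt{f(b)}\,db\right)^2. \tag{1}$$

A polynomial algorithm that knows $f$ attains this loss. When $r\ge n^{1-o(1)}$, the same loss can be guaranteed for every family of complete lists, so random preferences are asymptotically the worst ones for the company.

The algorithm draws many prices independently, which yields a large family of nearly optimal solutions. We use this family to prove that branch-and-cut needs $\exp(\min\{n,r\}^{1-o(1)})$ nodes on these instances (Theorem 6.4). The result allows any valid inequality in the binary variables, and any valid inequality that involves a bounded number of customers. It therefore covers all the formulations and cuts of [3]. For complete lists the exponent is tight, since every instance can be solved by examining $\binom mn$ price vectors (Theorem 3.2).

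Section 2 fixes the model, and Section 3 describes optimal solutions in terms of the preprocessing rule. Section 4 presents the algorithm, and Section 5 proves the matching bound. Section 6 treats branch-and-cut, and Section 7 concludes.

## 2 The problem and its random instances

Let $I$ be a set of $n$ products and $K=\{1,\dots,m\}$ a set of customers with budgets $b_1\le\dots\le b_m$. Customer $k$ has a strictly ordered list of products, which is *complete* if it contains all of $I$. Given prices $p$, he buys the first product $i$ on his list with $p_i\le b_k$, if there is one. The *loss* of $p$ is $\sum_k b_k$ minus the revenue.

An *index vector* is a map $\tau:I\to K\cup\{\infty\}$. Under $\tau$, customer $k$ buys the first product $i$ on his list with $\tau_i\le k$ and *pays the index* $\pi_k=\tau_i$. We put $\pi_k=0$ if he buys nothing, and we set $b_0=0$ and $b_\infty=\infty$.

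Given $p$, let $\tau_i$ be the least $k$ with $b_k\ge p_i$. The purchases are unchanged, and $b_{\pi_k}$ is at least the payment of $k$ under $p$. Conversely, at the prices $b_{\tau_i}$ customer $k$ pays at least $b_{\pi_k}$, because any additional product that he can afford costs exactly $b_k$. Equality holds when the budgets are distinct. We may thus work with index vectors.

**Definition 2.1.** Fix $\alpha\in(0,1)$ and a continuous positive density $f$ on $[\underline b,\overline b]\subset[0,\infty)$. Let $r=m-n$ satisfy $n^\alpha\le r\le n^{1/\alpha}$, and let $s\le n$ satisfy $s=n^{1-o(1)}$. In a *random instance*, the budgets are $m$ sorted independent samples from $f$. Each customer has an independent uniformly random ranking of $I$, and his list consists of its first $s$ products.

Limits are taken as $n\to\infty$, and w.h.p. means with probability tending to one. Constants may depend on $f$ and $\alpha$. We write

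$$\kappa=\frac{nr}{m},\qquad \lambda=\ln\frac mr,\qquad L=\ln\frac{nm}{r}=\ln\kappa+2\lambda,\qquad J=\frac r{\ln n},\qquad \nu=\Big\lfloor\frac{\kappa}{\ln^4n}\Big\rfloor .$$

Note that $\frac12\min\{n,r\}\le\kappa\le\min\{n,r\}$, and that $\ln\kappa$ and $L$ are $\Theta(\ln n)$. The typical spacings of the budgets are described by

$$d_j=\frac1{m f(F^{-1}(j/m))},\qquad d(j,k)=\sum_{h=j}^{k-1}d_h,\qquad G(k)=\sum_{j=1}^{k-1}\sqrt{d_j}.$$

We have $d_j=\Theta(1/m)$, and $d_j\sim d_k$ uniformly when $|j-k|=o(m)$. A change of variables gives

$$\Phi\sim G(r)^2/L,\qquad \Phi=\Theta(rJ/m).$$

**Lemma 2.2.** *W.h.p., $b_k-b_j=(1+o(1))\,d(j,k)+O(\ln^3n/m)$ uniformly for $1\le j<k\le m$.*

*Proof.* The difference $F(b_k)-F(b_j)$ is distributed as the $(k-j)$-th smallest of $m$ uniform variables. By Chernoff's bound,

$$\big|m(F(b_k)-F(b_j))-(k-j)\big|\le (k-j)/\ln n+\ln^3n$$

fails with probability $e^{-\Omega(\ln^2n)}$. So w.h.p. it holds for all pairs. Also $\max_k|F(b_k)-k/m|=o(1)$ w.h.p. The claim follows because the derivative of $F^{-1}$ is positive and uniformly continuous. ∎

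The *smoothed loss* of customer $k$ is $d(\max\{\pi_k,1\},k)$, and $\mathrm{loss}^*$ denotes the sum over all customers. If only $O(r)$ customers have $\pi_k\ne k$, Lemma 2.2 gives

$$(1-o(1))\,\mathrm{loss}^*-o(\Phi)\;\le\;\mathrm{loss}\;\le\;(1+o(1))\,\mathrm{loss}^*+o(\Phi)+\overline b\,|\{k:\pi_k=0\}|. \tag{2}$$

## 3 Preprocessing and optimal solutions

The results of this section hold for arbitrary instances. Given $T\subseteq K$, visit its members in decreasing order. Each member $k$ takes the first product on his list that has not yet been taken, if any, and this product receives the index $k$. The other products receive $\infty$. This procedure is known as serial dictatorship. We denote its index vector by $\tau^T$ and the corresponding prices by $p^T$.

For complete lists, distinct budgets and $m\geq n$, the preprocessing of [3, Section 4] runs the procedure on $T=\{r+1,\dots,m\}$. In this run, we write $u(k)$ for the product taken by $k$, and $R_k$ for the set of $k-r$ products from which he chooses.

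**Lemma 3.1.** *Let $R\subseteq A\subseteq I$, and let $k$ have a complete list. Remove from $R$ the favourite product of $k$ in $R$, if any. Remove from $A$ either nothing or his favourite in $A$. Then the inclusion is preserved.*

*Proof.* If his favourite in $A$ belongs to $R$, it is also his favourite in $R$. ∎

**Theorem 3.2.** *For every price vector $p$ there is a set $T\subseteq K$ with $|T|\le n$ such that every customer pays at least as much under $p^T$ as under $p$. If the lists are complete and $m\ge n$, one can take $|T|=n$.*

*Proof.* Consider the index vectors under which every customer pays at least the index that he pays under the one associated with $p$. Choose among them a vector $\tau$ that maximizes $\sum_k\pi_k$ and, subject to this, minimizes the sum of the list positions of the purchases. Give unsold products the index $\infty$.

Let $k$ be the poorest buyer of a sold product $i$. Raising $\tau_i$ to $k$ changes no purchase, so $\tau_i=k$.

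Next, suppose that some customer prefers an unsold product $i$ to his outcome, and let $k$ be the richest such customer. Setting $\tau_i=k$ affects only $k$, who gets a better product and pays the index $k$. This contradicts the choice of $\tau$.

Let $T$ be the set of finite values of $\tau$. By these two observations, each member of $T$ buys the product carrying his index, and it is his favourite among those not taken by richer members. Hence $\tau=\tau^T$.

Finally, suppose that the lists are complete and $|T|<n\le m$. Add to $T$ the poorest customer $k\notin T$, obtaining $T'$. Under $\tau^{T'}$ all customers up to $k$ pay their own index, which is a strict increase for $k$. Richer members choose as before. By Lemma 3.1, a product with $\tau^T_i<k$ has $\tau^T_i\le\tau^{T'}_i\le k$. A customer richer than $k$ therefore has the same products available as before, together with one formerly unsold product that he does not prefer. He makes the same purchase and pays at least as much. This is again a contradiction. ∎

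Moves like the first two in this proof are used in local search heuristics for the RPP [12]. For complete lists, we call a set $T$ of $n$ customers a *basis*, and the other $r$ customers its *outsiders*.

**Corollary 3.3.** *The RPP can be solved in time $2^m\,\mathrm{poly}(n,m)$. With complete lists and $m\geq n$ it can be solved in time $\binom mn\mathrm{poly}(n,m)$, which is polynomial for fixed $m-n$.*

**Example 3.4.** Three customers with budgets $2,5,6$ all prefer product 1 to product 2. The bases $\{2,3\}$, $\{1,3\}$ and $\{1,2\}$ give the prices $(6,5)$, $(6,2)$ and $(5,2)$, with revenues $11$, $10$ and $12$. Hence $\mathrm{OPT}=12$.

## 4 A pricing algorithm

The algorithm below saves products in two ways. Rich customers with nearly equal budgets share a product when their tastes coincide. Poor customers face random prices whose frequency grows exponentially with the price, so that most of the products a customer can afford cost nearly his whole budget.

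---

**Algorithm 1.** Put $y=\lfloor 2r/L\rfloor$ and $\Lambda=\ln\big(\nu s/(n\ln^2n)\big)$. A product is *free* until it is first picked. Whenever customer $k$ picks a product, its index is set to $k$.

**Step 1.** For $k=m,m-1,\dots$, as long as $k>r\ln n$, offer $k$ the free products and the products that have been picked exactly once, by one of $k+1,\dots,k+y$. He picks his favourite. Let $\rho$ be the number of second picks, and put $r'=r-\rho$.

**Step 2.** Let the following customers pick their favourite free products, until the set $P$ of free products has size $\nu$. The *remaining customers* are $1,\dots,r'+\nu$.

**Step 3.** Give the products of $P$ independent indices in $\{1,\dots,r'\}$, with

$$\Pr[\tau_i\le k]=Q_k:=\exp\big(-\Lambda\,(1-G(k)/G(r'))\big).$$

---

A customer $k$ of Steps 1 and 2 buys the product that he picked, because every product whose final index is at most $k$ was offered to him.

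We may analyse these two steps on the full rankings. Each customer is offered at least $\nu$ products, determined by richer customers, and his list misses them all with probability at most $e^{-\nu s/n}$. So w.h.p. all picks lie on the lists. Conditionally on Steps 1 and 2, the rankings of the remaining customers are still independent and uniform.

**Lemma 4.1.** *W.h.p., $r'=r\ln\kappa/L+o(r)=\Theta(r)$, and the customers of Steps 1 and 2 have total smoothed loss at most $2d_0r^2\lambda/L^2+o(\Phi)$.*

*Proof.* If Step 1 is empty, then $\lambda\le\ln\ln n$ and the claim is immediate. Otherwise, customer $j$ of Step 1 sees at least $j-r$ free products. Given the past, he repeats the pick of $j+g$ with probability at most $1/(j-r)$ for each $1\le g\le y$.

Let $\bar\rho$ be the sum of the conditional probabilities of a second pick. Then

$$\bar\rho\le y\lambda\le r-r\ln\kappa/L .$$

The martingale sum $\rho-\bar\rho$ has variance at most $r$. So w.h.p. $\rho=\bar\rho+o(r)$ and $\rho\le r$.

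On this event, $j$ is offered at most $j+y$ products. Let $\rho_j$ count the second picks among $j+1,\dots,j+y$. If $j\le m-y$, at least $y-2\rho_j$ of the offered products are not free. Since $\sum_j\rho_j\le yr$,

$$\bar\rho\ge\sum_{r\ln n<j\le m-y}\frac y{j+y}-\frac{2y}{\ln n}\ge y\lambda-o(r).$$

This proves the estimate of $r'$.

A loss occurs only when $j$ repeats the pick of some $j+g$, and it equals $d(j,j+g)$. The conditional expectations of these losses add up to at most

$$\sum_{j>r\ln n}\frac1{j-r}\sum_{g\le \min\{y,m-j\}}d(j,j+g)\le \frac{d_0y^2\lambda}2+o(\Phi).$$

Here $d(j,j+g)\sim d_0g$ for $j\le m/\ln n$, and larger $j$ contribute $O(y^2\ln\ln n/m)=o(\Phi)$. Each loss is $O(y/m)$, so the corresponding martingale has variance $O(\Phi y/m)=o(\Phi^2)$. ∎

**Proposition 4.2.** *W.h.p. a random instance is such that the expected loss of Algorithm 1, over Step 3, is at most $(1+o(1))\Phi$.*

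*Proof.* W.h.p. every remaining customer has at least $\nu s/(2n)$ products of $P$ on his list. He then buys nothing with probability at most $(1-Q_1)^{\nu s/(2n)}\le e^{-(\ln^2n)/2}$, so such events contribute $o(\Phi)$.

Put $\gamma_j=\ln(Q_{j+1}/Q_j)=\Lambda\sqrt{d_j}/G(r')$, and note that

$$\gamma_j=\Theta(1/J). \tag{3}$$

Given that a customer $k\le r'$ buys, he has $\pi_k\le j$ with probability $Q_j/Q_k$. His expected smoothed loss is then

$$\sum_{j<k}d_j\,e^{-(\gamma_j+\dots+\gamma_{k-1})}\le(1+o(1))\frac{\sqrt{d_k}\,G(r')}{\Lambda}.$$

Indeed, the terms with $k-j>J\sqrt{\ln n}$ contribute $o(J/m)$, and in the other terms all spacings are asymptotic to $d_k$. Each of the $\nu$ remaining customers above $r'$ loses $O(J/m)$ in expectation. Since $\Lambda\sim\ln\kappa$, the total for the remaining customers is at most $G(r')^2/\ln\kappa+o(\Phi)$.

If Step 1 is empty, then $r'=r$ and $\ln\kappa\sim L$, so the expected smoothed loss is at most $(1+o(1))\Phi$. Otherwise $r=o(m)$ and $G(r')^2\sim d_0r'^2$. By Lemma 4.1, the expected smoothed loss is at most

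$$d_0r^2\,\frac{\ln\kappa+2\lambda}{L^2}+o(\Phi)=(1+o(1))\Phi .$$

We conclude by (2). ∎

The expected revenue of independent prices can be computed in polynomial time. Step 3 can therefore be made deterministic by the method of conditional expectations.

**Remark 4.3.** If the lists are complete and Step 1 is omitted, the proof uses no randomness in the lists. Thus, w.h.p. over the budgets, *every* family of complete lists admits a loss of at most $(1+o(1))\Phi L/\ln\kappa$. For $r\ge n^{1-o(1)}$ this is $(1+o(1))\Phi$.

## 5 The optimal revenue

Shortening a list never increases a payment, so for the lower bound on the loss we assume complete lists. By Theorem 3.2, Proposition 4.2 and (2), there is a constant $C$ such that w.h.p. some optimal basis $T$ satisfies

$$\sum_{k\notin T}(k-\pi_k)\le CrJ .$$

We call a basis with this property *light*.

Under a basis $T$, customer $k$ can afford $N_k=|T\cap[1,k]|$ products. Let $k^*$ be the largest $k\le\min\{2r,m\}$ with $N_k\le\nu$. We call $k$ *low* if $k\le k^*$, *high* if $k>2r$, and *middle* otherwise.

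### 5.1 Low customers

We need an inequality that is familiar from the theory of magnitude of metric spaces [14].

**Lemma 5.1.** *If $\xi_1,\dots,\xi_N\in[0,\Gamma]$, then $\sum_{j,k}e^{-|\xi_j-\xi_k|}\ge 2N^2/(\Gamma+2)$.*

*Proof.* Let $\varphi(\xi)=\sum_{j:\,\xi_j\le\xi}e^{\xi_j-\xi}$. The double sum equals $2\int_0^\infty\varphi^2=2\big(\int_0^\Gamma\varphi^2+\varphi(\Gamma)^2/2\big)$. Moreover, $N=\int_0^\Gamma\varphi+\varphi(\Gamma)$. The claim follows from the Cauchy–Schwarz inequality. ∎

**Proposition 5.2.** *W.h.p., for every basis, the low customers have total smoothed loss at least $G(k^*)^2/\ln\kappa-o(\Phi)$.*

*Proof.* Their purchases are determined by their rankings and by a *configuration*. A configuration consists of $k^*$, the at most $\nu$ products of index at most $k^*$, and the indices of these products. There are at most $m(nm+1)^\nu=\exp(O(r/\ln^3n))$ configurations.

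For a fixed configuration the losses are independent and bounded by $O(r/m)$. By Hoeffding's inequality, their sum is more than $\Phi/\ln^{1/4}n$ below its mean with probability $\exp(-\Omega(r/\ln^{5/2}n))$. It therefore suffices to bound the mean.

Customer $k$ has mean loss $\sum_{1\le j<k}d_jN_j/N_k$ if $N_k>0$, and $\sum_{1\le j<k}d_j$ otherwise. Divide $[1,k^*]$ into $O(\sqrt{\ln n})$ intervals of length at most $m/\sqrt{\ln n}$, so that on each of them $N_k$ is always zero or always positive.

For an interval $B$, let $d_B$ be its smallest spacing. Let $\Gamma_B$ be the variation of $\ln N_k$ on $B$, taken to be zero if $N_k$ vanishes there. Keeping only the pairs $j<k$ in $B$, Lemma 5.1 shows that $B$ contributes at least

$$d_B\left(\frac{|B|^2}{\Gamma_B+2}-\frac{|B|}2\right).$$

Since $\sum_B\Gamma_B\le\ln\kappa$, the Cauchy–Schwarz inequality bounds the total from below by

$$\frac{\big(\sum_B|B|\sqrt{d_B}\big)^2}{\ln\kappa+O(\sqrt{\ln n})}-O(r/m)\ge\frac{G(k^*)^2}{\ln\kappa}-o(\Phi).\qquad∎$$

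### 5.2 High and middle customers

Turning a high customer into an outsider alters the choices of poorer customers, and this might create new opportunities for cheap sharing. We show that the effect is negligible.

Let $O$ be a set of at most $r$ high customers, and run serial dictatorship on the other high customers. For each high $k$, let $A_k$ be the set of products not taken by richer customers, and let $i_k$ be his favourite in $A_k$. By Lemma 3.1,

$$R_k\subseteq A_k,\qquad |A_k|\ge k-r,\qquad |A_k\setminus R_k|\le r .$$

For $k\in O$, let $k^-$ be the largest high $j<k$ with $i_j=i_k$, or $2r$ if there is none. Define

$$\mathrm{len}(O)=\sum_{k\in O}(k-k^-),\qquad \sigma(O)=\big|\{k\in O:\ k^->2r,\ i_k\ne u(k)\}\big| .$$

If $O$ is the set of high outsiders of a basis, then $\pi_k\le k^-$ for all $k\in O$. Hence, for a light basis, $O$ belongs to the family $\mathcal F=\{O:\mathrm{len}(O)\le CrJ\}$. This family depends only on the rankings of the high customers.

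**Lemma 5.3.** *W.h.p., $|\mathcal F|=e^{O(r)}$, and $\sigma(O)=o(r)$ uniformly for $O\in\mathcal F$.*

*Proof.* We may assume that $m>2r$. Put $\omega=\frac12\ln n$, so that $\omega J=r/2$. By Markov's inequality, it suffices to prove that

$$\mathbb E\sum_O e^{-\mathrm{len}(O)/J}\,\omega^{\sigma(O)}\le e^{4r}. \tag{4}$$

For each product that equals $i_k$ for at least two high customers, list all these customers as a *chain* $k_0>\dots>k_q$. Mark the chain if $i_{k_0}\notin R_{k_0}$. Let $E=\{k\in O:k^-=2r\}$. The set $O$ consists of $E$ and of all chain elements other than the last ones, and

$$\mathrm{len}(O)=\sum_{\text{chains}}(k_0-k_q)+\sum_{k\in E}(k-2r).$$

In an unmarked chain $i_{k_0}=u(k_0)$, so it contributes at most $q-1$ to $\sigma(O)$. A marked chain contributes at most $q$.

Fix disjoint chains, their marks and $E$. These determine $O$. Reveal the rankings in decreasing order of the customers. Each of $k_1,\dots,k_q$ must choose a product that is already specified, which has conditional probability at most $1/(k_q-r)$. A mark has conditional probability at most $r/(k_q-r)$.

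Give each chain the product of these probability bounds and of its factor in (4) as its weight. We sum over the gaps between consecutive elements using $\sum_{g\ge1}e^{-g/J}\le J$. The chains ending at $j>2r$ then have total weight at most

$$\sum_{q\ge1}\Big(\frac J{j-r}\Big)^q\omega^{q-1}\Big(1+\frac{\omega r}{j-r}\Big)\le\frac{2J}{j-r}\Big(1+\frac{\omega r}{j-r}\Big).$$

The sum over $j$ is at most $2J\ln(n/r)+2J\omega\le3r$. So the sum over all families of chains is at most $e^{3r}$. The sum over $E$ contributes a factor of at most $\prod_{g\ge1}(1+e^{-g/J})\le e^J$. This proves (4). ∎

Put $M=\lceil r/\sqrt{\ln n}\,\rceil$, and call an outsider $k$ *cheap* if $k-\pi_k<M$. In a light basis, all but at most $CrJ/M=o(r)$ outsiders are cheap.

**Lemma 5.4.** *W.h.p., every light basis has $o(r)$ middle outsiders.*

*Proof.* Condition on the rankings of the high customers, and assume that $|\mathcal F|=e^{O(r)}$. At most $2^{2r}|\mathcal F|=e^{O(r)}$ bases can be light. Fix one of them, and condition also on the rankings of its members.

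The middle outsiders now pay independent indices, with $\pi_k$ uniform on $T\cap[1,k]$. An outsider $k>k^*+M$ is cheap with probability $1-N_{k-M}/N_k\le\ln(N_k/N_{k-M})$. Middle customers satisfy $\nu<N_k\le4\kappa$. By telescoping, the expected number of cheap middle outsiders is at most

$$M+M\ln(4\kappa/\nu)=O\big(r\ln\ln n/\sqrt{\ln n}\big).$$

By Chernoff's bound, this number exceeds $r/\sqrt{\ln\ln n}$ with probability $\exp(-\Omega(r\sqrt{\ln\ln n}))$. A union bound completes the proof. ∎

### 5.3 The asymptotic formula

**Theorem 5.5.** *For the random instances of Definition 2.1, w.h.p.*

$$\sum_kb_k-\mathrm{OPT}=(1+o(1))\,\Phi ,$$

*and the deterministic version of Algorithm 1 finds prices with loss $(1+o(1))\Phi$.*

*Proof.* Only the lower bound remains, and we assume complete lists. For a high customer $j$, let $D_j$ be the least $g\ge1$ such that $j$ prefers $u(j+g)$ to $u(j)$, or $\infty$ if there is none.

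Put $g'=\min\{g,m-j\}$. Then $D_j\le g$ exactly when the favourite of $j$ in $R_{j+g'}$ lies outside $R_j$. Whatever the richer rankings are, this has probability $g'/(j-r+g')\le g/(j-r)$. For fixed $g$ these events are therefore independent. By Chernoff's bound, w.h.p.

$$|\{j>2r:D_j\le g\}|\le g\lambda+r^{2/3}\qquad\text{for all }g\le M. \tag{5}$$

Also, the number of high $j>m/\ln n$ with $D_j\le M$ has mean $O(M\ln\ln n)$, so it is $o(r)$ w.h.p.

Take a light optimal basis, with set of high outsiders $O$. By Lemma 5.4, $|O|\ge r-k^*-o(r)$. Discard from $O$ the customers that are not cheap, those with $k\le2r+M$, and those counted by $\sigma(O)$. This removes $o(r)$ customers.

Each remaining $k$ has $k^->2r$ and $i_{k^-}=i_k=u(k)$. Since $R_{k^-}\subseteq A_{k^-}$, customer $k^-$ prefers $u(k)$ to $u(k^-)$. Thus

$$D_{k^-}\le k-k^-<M .$$

The map $k\mapsto k^-$ is injective on these customers. We may therefore discard $o(r)$ more of them and assume that $k^-\le m/\ln n$.

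Let $a$ be the positive part of the number of customers left minus $r^{2/3}$. Then $k^*+a\ge r-o(r)$. By (5), for every $g\geq 0$ at least $a-g\lambda$ of them have $k-k^->g$. The sum of their gaps $k-k^-$ is therefore at least

$$\sum_{g\ge0}(a-g\lambda)_+\ge\frac{a^2}{2\lambda},$$

and their smoothed loss is at least $(1-o(1))\,d_0a^2/(2\lambda)$.

Adding Proposition 5.2 and using the Cauchy–Schwarz inequality,

$$\mathrm{loss}^*\ge(1-o(1))\,\frac{\big(G(k^*)+\sqrt{d_0}\,a\big)^2}{\ln\kappa+2\lambda}-o(\Phi).$$

If $a=0$, then $k^*\ge r-o(r)$. If $a>0$, then $2r<m/\ln n$, so $d_j\sim d_0$ for all $j\le2r$. In both cases $G(k^*)+\sqrt{d_0}\,a\ge(1-o(1))G(r)$. The result follows from (2). ∎

## 6 The size of branch-and-cut trees

We use the variables of formulation (SLL$_2$) of [3]. An index vector defines a point $(v,x,z)$ as follows. The binary variable $v_i^j$ indicates that $\tau_i=j$, the binary variable $x_i^k$ indicates that $k$ buys $i$, and $z_i^k$ is the amount that $k$ pays for $i$. The objective is $\sum_{k,i}z_i^k$.

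**Definition 6.1.** A linear inequality is *$t$-local* if it contains no $z$-variable, or if its $x$- and $z$-variables belong to at most $t$ customers. For a set $\Omega$ of index vectors, $\mathrm{UB}_t(\Omega)$ is the supremum of the objective over the real points that satisfy all $t$-local inequalities valid on $\Omega$. A *$t$-certificate* is a family of sets, called *leaves*, that covers all index vectors. Its *bound* is the largest value of $\mathrm{UB}_t$ on a leaf.

A branch-and-cut tree whose constraints, branching inequalities and cuts are $t$-local gives a $t$-certificate with the same number of leaves. The bound of this certificate is at most the bound proved by the tree. Coefficients are unrestricted, and cuts need only be valid at their own node.

Every disjunction on the binary variables and every clique inequality is $1$-local. So are the constraints of all the linear formulations of [3] and its cuts (12) and (14), after substituting $z^k=\sum_iz_i^k$.

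Fix $\varepsilon\in(0,1)$ and an integer $t\ge1$, and put $\delta=\varepsilon/6$. From now on constants may also depend on $\varepsilon$ and $t$.

### 6.1 A distribution of nearly optimal solutions

Consider the random output of Algorithm 1. By Proposition 4.2, Theorem 5.5 and Markov's inequality, w.h.p. the instance has the following property for some $\eta=o(\Phi)$: the output has revenue at least $\mathrm{OPT}-\eta$ with probability $1-o(1)$. We call such outputs *nearly optimal*.

Condition on Steps 1 and 2, and split $P$ into two halves $P_1,P_2$ in a fixed way. Let $k_0$ be the least index with $Q_{k_0}\ge\nu^{-\delta}$, so that $Q_{k_0}\sim\nu^{-\delta}$. Put $q_k=(Q_k-Q_{k_0})/(1-Q_{k_0})$. A customer $k\le r'$ is a *candidate* if

$$\nu^{-\delta/2}\le q_k\le\nu^{-\delta/4}.$$

By (3) there are $\Theta(r)$ candidates.

For each remaining customer $k$, let $W_k$ consist of the first $w=\lceil\nu^\delta\ln^2n\rceil$ products of $P$ on his list. For a candidate, put $\ell_k=\lceil1/q_k\rceil$, and let $V_k$ consist of the first $2\ell_k$ products of $W_k$. His *blockers* are the products of $P_2$ in the first half of $V_k$. His *targets* are the products of $P_1$ in the second half. W.h.p. the following hold:

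- **(a)** Every candidate $k$ has at least $\ell_k/4$ blockers and at least $\ell_k/4$ targets.
- **(b)** Every product belongs to $O(rw/\nu)$ of the sets $W_k$.
- **(c)** Any two of the sets $W_k$ share at most $C_0$ products, for a constant $C_0$.

Properties (a) and (b) follow from Chernoff's bounds. For (c), a given pair shares $C_0$ products with probability at most $(w^2/\nu)^{C_0}$, which is $o(m^{-2})$ for large $C_0$.

Fix an instance with all these properties. In Step 3, reveal the set $B=\{i\in P:\tau_i\le k_0\}$ and the indices of its products. With probability $1-o(1)$, the set $B$ meets every $W_k$ and is disjoint from $V_k$ for at least half of the candidates. With probability $1-o(1)$, the conditional probability of a nearly optimal output is also at least $1/2$.

Fix such an outcome, and let $\mu$ be the conditional law of the output. It is a product measure, and a candidate $k$ can afford each product of $P\setminus B$ with probability $q_k$. On the support of $\mu$, the purchase and payment of a remaining customer $k$ depend only on the indices in $W_k$. Indeed, they are constant if $k\le k_0$, and otherwise $k$ can afford a product of $B\cap W_k$. For the customers of Steps 1 and 2 they are constant, and we put $W_k=\emptyset$.

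### 6.2 The relaxation of a large leaf

Let $\Omega$ be a subset of the support of $\mu$ with $\mu(\Omega)\ge e^{-D}$, where $D=\nu^{1-5\delta}$. We write $\mathbb E_\Omega$ for expectation under $\mu$ conditioned on $\Omega$.

We use a construction from entropy proofs of Sidorenko-type inequalities (see [13]). Draw an element of $\Omega$ from this conditional law, and let $X$ and $Y$ be its parts on $P_1$ and $P_2$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$. Let $X'$ be a conditionally independent copy of $X$ given $(Y,Y')$. Then each of $(X,Y)$, $(X,Y')$, $(X',Y)$ and $(X',Y')$ has the law of $\mu$ conditioned on $\Omega$.

We measure relative entropy against the *reference law*, under which $(X,Y)$ and $(X',Y')$ are independent samples of $\mu$. The relative entropy of $(X,Y)$ is at most $D$. By the chain rule, each of the two copying steps at most doubles it. That of $(X,X',Y,Y')$ is thus at most $4D$.

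For $U\subseteq P$, let $\xi_U$ collect both indices of every product in $U$, and let $H(U)$ be its relative entropy. The function $H$ is nondecreasing. Since the reference law is a product measure, $H(V\mid Z):=H(V\cup Z)-H(Z)$ is nondecreasing in $Z\subseteq P\setminus V$.

Call a candidate $k$ *good* if $V_k\cap B=\emptyset$ and

$$H(V_k\mid Z)\le\nu^{-2\delta}\qquad\text{for all }Z\subseteq P\setminus V_k\text{ with }|Z|\le tw. \tag{6}$$

The next proof is a variant of the conditioning arguments in [15, 16].

**Lemma 6.2.** *There are $\Theta(r)$ good candidates.*

*Proof.* Start with $U=\emptyset$. While some candidate $k$ with $V_k\cap U=\emptyset$ violates (6) for a set $Z$, add $V_k\cup Z$ to $U$. Each step increases $H(U)$ by at least $H(V_k\mid U\cup Z)>\nu^{-2\delta}$. So the process ends with $|U|\le4(t+1)wD\nu^{2\delta}$.

At the end, $V_k$ meets $U$ for every candidate that violates (6). By (b), there are $O(rw^2D\nu^{2\delta-1})=o(r)$ such candidates. ∎

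**Lemma 6.3.** *There is a constant $c_1>0$ with the following property. Let $g\ge0$ be an affine inequality valid on $\Omega$ whose $x$- and $z$-variables belong to at most $t$ customers. Let $k$ be good, and let $a_i$ be the coefficient of $z_i^k$ in $g$. Then*

$$\mathbb E_\Omega\, g\ge c_1q_k\frac Jm\sum_{i\text{ target of }k}|a_i| .$$

*Proof.* Let $S$ be the set of customers involved. We may assume that $k\in S$. Consider

$$\Delta g=g(X,Y)-g(X',Y)-g(X,Y')+g(X',Y').$$

Since $g\ge0$ on $\Omega$, we have $\mathbb E|\Delta g|\le4\,\mathbb E_\Omega g$. The constant term and the $v$-terms cancel in $\Delta g$. So $\Delta g=\Delta g_k+\Delta g_*$, where $g_k$ collects the terms of customer $k$ and $g_*$ those of the other customers.

Put $Z=\bigcup_{j\in S}W_j\setminus V_k$. Then $\Delta g$ is a function of $\xi_{V_k\cup Z}$. Let $\Pr'$ be the law under which $\xi_Z$ has its true distribution, and $\xi_{V_k}$ is independent of it with the reference distribution. By (6) and Pinsker's inequality, $\Pr'$ is within total variation distance $\nu^{-\delta}=o(q_k)$ of the true law.

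For a target $i$, we describe an event $E_i$ in terms of the products of $V_k$ that $k$ can afford. Call a blocker *private* if it lies in no $W_j$ with $j\in S\setminus\{k\}$. By (a) and (c), there are at least $\ell_k/5$ private blockers. The event $E_i$ requires that:

- in $X$, only $i$ is affordable;
- in $X'$, nothing is affordable;
- in $Y$, some blocker is affordable;
- in $Y'$, nothing is affordable except possibly private blockers.

The events $E_i$ are disjoint. Since $\ell_kq_k\to1$, each has $\Pr'[E_i]=\Theta(q_k)$. On $E_i$, customer $k$ makes the same purchase at the same price under $(X,Y)$ and $(X',Y)$.

Now condition on all of $\xi_{V_k\cup Z}$ except the indices of the private blockers in $Y'$. This determines $\Delta g_*$ and whether $E_i$ holds. If it holds, there are two cases, and under $\Pr'$ each has probability bounded below by a positive constant.

1. Some private blocker is affordable in $Y'$. Then $k$ also behaves identically under $(X,Y')$ and $(X',Y')$, so $\Delta g_k=0$.
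2. No private blocker is affordable in $Y'$. Then $k$ buys $i$ under $(X,Y')$, and a product outside $V_k$ under $(X',Y')$. So $\Delta g_k=\zeta_i-a_ib_{X_i}$, where $\zeta_i$ depends only on $\xi_Z$.

Under $\Pr'$, given $E_i$ and $\xi_Z$, the index $X_i$ takes each value $j\in(k_0,k]$ with probability $(Q_j-Q_{j-1})/(Q_k-Q_{k_0})$. This is $O(1/J)$ by (3). By Lemma 2.2, an interval of length $2\beta J/m$ contains $O(\beta J+\ln^3n)$ budgets. Hence, for a small constant $\beta>0$,

$$|\zeta_i-a_ib_{X_i}|\ge\beta|a_i|J/m$$

holds with conditional probability at least $1/2$. When it does, $|\Delta g|\ge\beta|a_i|J/(2m)$ in at least one of the two cases.

The event that $E_i$ and this last inequality both hold therefore has $\Pr'$-probability at least a constant times $q_k$. The same is true under the true law, because the total variation distance is $o(q_k)$. Summing over the disjoint events $E_i$ proves the lemma. ∎

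**Theorem 6.4.** *For every fixed $\varepsilon\in(0,1)$ and $t\ge1$ there is $c>0$ such that the following holds w.h.p. for the random instances of Definition 2.1. Every $t$-certificate with at most $\exp(\kappa^{1-\varepsilon})$ leaves has bound at least $\mathrm{OPT}+c\,\Phi$.*

*If the lists are complete, there is a $1$-certificate with bound $\mathrm{OPT}$ and $\binom mn\le\exp(2\kappa\ln m)$ leaves.*

*Proof.* The nearly optimal outputs have $\mu$-measure at least $1/2$. So some leaf contains a set $\Omega$ of nearly optimal outputs with $\mu(\Omega)\ge\frac12\exp(-\kappa^{1-\varepsilon})\ge e^{-D}$.

Take the point $\mathbb E_\Omega(v,x,z)$. For every good $k$ and every target $i$ of $k$, increase $z_i^k$ by $c_1q_kJ/(tm)$. The new point satisfies every inequality that is valid on $\Omega$ and has no $z$-variable.

Any other $t$-local inequality $g\ge0$ valid on $\Omega$ had slack $\mathbb E_\Omega g$ before the change. By Lemma 6.3, each of its at most $t$ customers reduces the slack by at most $\mathbb E_\Omega g/t$. So the new point satisfies it too.

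By (a) and Lemma 6.2, the objective has increased by at least a constant times $rJ/m=\Theta(\Phi)$. Before the change it was at least $\mathrm{OPT}-o(\Phi)$. This proves the first assertion.

For the second, associate with each basis $T$ the set of index vectors under which no customer pays more than under $p^T$. By Theorem 3.2 these sets cover all index vectors. On each set, the $1$-local inequalities that bound $\sum_iz_i^k$ by the payment of $k$ under $p^T$ give a bound of at most $\mathrm{OPT}$. ∎

**Remark 6.5.** For complete lists, the lower bound survives the preprocessing of [3]. That preprocessing deletes from the list of each $k>r$ the products worse than $u(k)$. It then forbids the price $b_k$ for the products deleted from that list.

In Algorithm 1, Lemma 3.1 shows that the free products include $R_k$ whenever a customer $k>r$ is reached. If $k>r$ is a remaining customer, then $R_k\subseteq P$ and he can afford all of $P$. So no customer $k>r$ buys a product worse than $u(k)$. Every index above $r$ is that of a customer who picked the product. Hence the whole support of $\mu$ remains feasible, and the proof only requires the leaves to cover this support.

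**Remark 6.6.** The theorem also tolerates $\kappa^{1-\varepsilon}$ arbitrary split cuts on each path of the tree, provided that they are derived along that path from disjunctions on the binary variables. Subdivide each leaf according to these disjunctions. On every part the cuts are implied by $t$-local inequalities, and the theorem applies with $\varepsilon/2$ in place of $\varepsilon$.

## 7 Conclusion

For the random instances of Definition 2.1, we have determined the optimal loss asymptotically and given a polynomial algorithm that attains it. The trivial bound $\sum_kb_k$ exceeds the optimum by about $\Phi$. Branch-and-cut with local inequalities leaves a constant fraction of this gap open even after $\exp(\min\{n,m-n\}^{1-\varepsilon})$ nodes. For complete lists, enumerating the ways of applying the preprocessing rule to $n$ customers matches this exponent.

The error terms in our estimates decay very slowly, so (1) is not a numerical prediction for instances with a few dozen products. The lower bounds use uniformly random preferences, and we have not proved them for the Characteristics Model used in the main experiment of [3]. Theorem 6.4 also leaves open the unrestricted use of cuts that combine the revenue variables of many customers. In this variable space, such inequalities are the only possible way to obtain substantially smaller trees from valid cuts and branching.
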